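# Correct Means Give Correct Covariances: Thresholds for Linear Response in Regression with Weak Effects and Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear response variational Bayes (LRVB) rests on the premise that accurate variational means yield accurate covariances. We determine how far this premise holds in regression with $D$ coefficients, $N$ observations, independent priors on $[-1,1]$, and design columns of squared norm at most $\beta$. The priors may be discrete, and collinearity is unrestricted. In linear regression with $\beta\le c/\log D$, the linear response formula, evaluated at the posterior mean, gives the variance of every linear functional with relative error $O(\beta)$. For logistic regression and a class of analytic convex losses, with the likelihood Hessian taken at the mean, the error is $O(\sqrt\beta+\gamma)$. This requires $\beta\le c/\log^2(D+N)$ and a small maximal leverage $\gamma$. Both logarithmic thresholds are sharp up to constants: beyond them, the means can be exact while a variance is wrong by a power of $D$. The proof adds imaginary noise to the data and shows that the resulting mean field dynamics obey Bayes' rule up to an exponentially small error.

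## 1 Introduction

Large regression problems often contain many weak, highly correlated effects. The data say little about any one coefficient but determine some combinations of them precisely. Most of what is learned is then recorded in the posterior covariances.

*Mean field variational Bayes* (MFVB) discards these covariances. Giordano and Broderick [1], building on linear response methods for graphical models [2, 3], proposed to recover them by differentiating the MFVB fixed point. Their estimate is exact for a normal posterior. In general, they and later work [4] assume that the variational means follow the true means under all small tilts. That assumption is essentially the desired conclusion. What one can check in practice is weaker, namely that the means agree for the posterior at hand.

We show that this weaker condition suffices for bounded priors and weak individual effects, however collinear the design is. In linear regression, the squared column norms must be at most of order $1/\log D$. In logistic regression with small leverages, the order is $1/\log^2(D+N)$. Counterexamples show that the difference is real. Our bounds are multiplicative in every direction, including those where the MFVB variance is wrong by a factor nearly as large as $D$.

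Earlier approximation results restrict the design further. Lee, Deb and Mukherjee [5] prove posterior central limit theorems for bounded priors when the off-diagonal Gram matrix has small rows and $\ell_4$ operator norm below one. Other work treats random designs [6, 7]. For binary variables, covariance and mixing bounds are known under a spectral width condition [8, 9] and under more flexible spectral criteria [10, 11]. The closest result is due to Mikulincer and Sohn [12]. For binary variables and one Gaussian observation, they approximate the correlation matrix by the identity minus a rank-one matrix, with additive error in operator norm. We allow any rank, any bounded priors and non-Gaussian likelihoods, and we control the relative error.

Our main tool is the complex Langevin method of Parisi and Klauder [13, 14]. Its usual justification assumes that certain boundary terms vanish [15]. We prove a quantitative correctness theorem for a truncated version.

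## 2 Mean field variational Bayes in regression models

Let $X$ be an $N\times D$ matrix, $D\ge2$, with rows $x_n$ and columns $X_j$, where $|X_j|^2\le\beta$. Let $\mu_j$ be probability measures on $[-1,1]$, none a point mass. The posterior is

$$p(d\theta)\propto\exp\Big(-\sum_n\ell_n(x_n^T\theta)\Big)\prod_j\mu_j(d\theta_j).$$

Denote its mean by $m$ and its covariance by $\Sigma$. Linear regression has $\ell_n(u)=(y_n-u)^2/2$, and logistic regression has $\ell_n(u)=\log(1+e^{\pm u})$.

Let $A_j(\eta)=\log\int e^{\eta\theta}\mu_j(d\theta)$. The exponential tilt of $\mu_j$ with mean $a_j$ has variance $v_j(a_j)=A_j''((A_j')^{-1}(a_j))$. The *linear response covariance at $a$* is

$$\hat\Sigma(a)=\big(V(a)^{-1}+X^TW(a)X\big)^{-1},\tag{1}$$

where $V(a)=\operatorname{diag}(v_j(a_j))$ and $W(a)=\operatorname{diag}(\ell_n''(x_n^Ta))$.

This is the formula $(I-VH)^{-1}V$ of [1], with the log likelihood Hessian $H$ evaluated at $a$ rather than averaged over the variational distribution. It is the exact linear response of the *plug-in mean field equation* $a_j=A_j'(-X_j^T\ell'(Xa))$.

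In linear regression, put $G=X^TX$ and $\eta(a)=X^T(y-Xa)$. An MFVB fixed point with mean $m^*$ has factors

$$q_j^*(d\theta)\propto\exp\{\eta_j(m^*)\theta+G_{jj}(m_j^*\theta-\theta^2/2)\}\,\mu_j(d\theta).\tag{2}$$

If $V_*$ is their covariance, the LRVB estimate of [1] is $\hat\Sigma_{\rm VB}=(V_*^{-1}+G-\operatorname{diag}G)^{-1}$.

We write $P\approx_\epsilon Q$ for $e^{-\epsilon}Q\preceq P\preceq e^\epsilon Q$. The positive constants $c$ and $C$ may change between occurrences. They are universal unless stated otherwise.

## 3 Linear response covariance estimation

### 3.1 Linear regression

**Theorem 3.1.** *In linear regression with $\beta\le c/\log D$, the following hold for every $y$.*

*(a) $\Sigma^{-1}-X^TX\approx_{C\beta}V(m)^{-1}$. In particular, $\Sigma\approx_{C\beta}\hat\Sigma(m)$.*

*(b) The marginal of $\theta_j$ is proportional to $e^{\eta_j(m)\theta+\psi_j(\theta)}\mu_j(d\theta)$, where $\psi_j$ is $C\beta$-Lipschitz on $[-1,1]$.*

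Here $\|X^TX\|$ may be as large as $\beta D$. The theorem also gives a guarantee for the output of LRVB.

**Corollary 3.2.** *Under the same assumption, any MFVB fixed point with $m^*=m$ satisfies $\Sigma\approx_{C\beta}\hat\Sigma_{\rm VB}$. With no assumption on the means, $\Sigma\approx_\epsilon\hat\Sigma_{\rm VB}$ for $\epsilon=C(\beta+\beta^{3/2}\sqrt D)$.*

Thus LRVB is asymptotically exact for all designs and responses when $\beta=o(D^{-1/3})$. Appendix C contains both proofs.

### 3.2 Generalized linear models

Call a loss $\ell$ *$\kappa$-regular* if it extends holomorphically to the strip $|\operatorname{Im}u|\le1$, satisfies $|\ell'|\le\kappa$ there, and obeys

$$\ell''(u)>0,\qquad|\ell''(u+\zeta)|\le\kappa\,\ell''(u)\qquad(u\in\mathbb R,\ |\zeta|\le1).$$

The logistic loss has $\ell''(u)=\frac14\operatorname{sech}^2(u/2)$ and is $4$-regular. Define the maximal leverage by

$$\gamma=\max_n x_n^T\hat\Sigma(m)x_n.$$

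It is computed from the linear response estimate itself, and it is at most $\max_n|x_n|^2$.

**Theorem 3.3.** *Let the losses be $\kappa$-regular, let $c$ and $C$ depend on $\kappa$, and suppose $\beta\le c/\log^2(D+N)$.*

*(a) $\Sigma\preceq e^{C\sqrt\beta}V(m)$ and $\operatorname{diag}\Sigma\approx_{C\sqrt\beta}V(m)$.*

*(b) If also $\gamma\le c$, then $\Sigma\approx_{C(\sqrt\beta+\gamma)}\hat\Sigma(m)$.*

**Corollary 3.4.** *Under the assumptions of Theorem 3.3(a), if each prior is supported on two points, the random-scan Gibbs sampler has spectral gap at least $1/(2D)$.*

Both results are proved in Appendix D.

## 4 Imaginary noise

Giordano and Broderick obtain influence scores by adding infinitesimal noise to the data. We add imaginary noise of order one and run the mean field iteration for linear regression:

$$d\eta_t=\big[X^T(y-XM(\eta_t))-\eta_t\big]dt+i\sqrt2\,X^TdB_t.\tag{3}$$

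The mean map $A_j'$ may have complex poles, so we modify it away from the real axis. Let $r$ be the constant of Lemma A.1. Fix a smooth odd function $\chi$ with $\chi(s)=s$ on $[-r,r]$, $|\chi|\le2r$, $0\le\chi'\le1$, and $\chi'$ compactly supported. Set

$$\tilde\eta=\operatorname{Re}\eta+i\chi(\operatorname{Im}\eta),\qquad M_j(\eta)=A_j'(\tilde\eta_j)+\eta_j-\tilde\eta_j.$$

Covariances of complex variables are always taken without conjugation.

**Proposition 4.1.** *If $\beta\le c/\log D$, then (3) has a stationary solution with, entrywise,*

$$m=\mathbb E M(\eta)+O(e^{-c/\beta}),\qquad\Sigma=\operatorname{diag}\big(\mathbb EA_j''(\tilde\eta_j)\big)+\operatorname{Cov}(M(\eta))+O(e^{-c/\beta}).$$

The proof is in Appendix B. The dynamics contract however large $X^TX$ is, and each $\eta_j$ fluctuates on the scale $\sqrt\beta$. When $\beta\log D$ is small, all coordinates therefore stay, with high probability, where $M$ is holomorphic.

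## 5 Influence scores

In linear regression the influence scores are $\partial m/\partial y^T=\Sigma X^T$. The influence of the data on the fitted values is $X\Sigma X^T$. Theorem 3.1 controls both this matrix and its complement.

**Corollary 5.1.** *If $\beta\le c/\log D$, then*

$$X\Sigma X^T\approx_{C\beta}X\hat\Sigma(m)X^T,\qquad I-X\Sigma X^T\approx_{C\beta}(I+XV(m)X^T)^{-1}.$$

*In particular, the marginal likelihood is log-concave in $y$.*

*Proof.* The first claim is immediate. With $P=\Sigma^{-1}-X^TX$, the Woodbury identity gives $I-X\Sigma X^T=(I+XP^{-1}X^T)^{-1}$. The left side is the negative Hessian of the log marginal likelihood. ∎

This log-concavity is what carries the analysis to other likelihoods. We introduce latent Gaussian responses as nuisance variables, in the manner of [16], and eliminate them by a Schur complement, as in [1].

## 6 Counterexamples

**Theorem 6.1.** *Let the priors be uniform on $\{-1,1\}$. Consider either*

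*(a) linear regression with $\beta\le C/\log D$, or*

*(b) for any fixed $\gamma_0>0$, logistic regression with $\gamma\le\gamma_0$ and $\beta\le C(\gamma_0)/\log^2D$.*

*There are instances with $N\le D$ and $D$ arbitrarily large in which $m$ is the unique solution of the plug-in mean field equation, and in case (a) also the unique MFVB mean. Nevertheless, for some $e\ne0$,*

$$e^T\Sigma e\ge\tfrac1{10}D^{1/3}\,e^T\hat\Sigma(m)e.$$

*In these instances the Gibbs sampler has spectral gap at most $4\exp(-D^{1/3}/2)$.*

Appendix E gives the construction. A sum of many signs lies on a lattice, which the mean field equations do not see. The likelihood detects the lattice through its Fourier transform at a frequency of order $\beta^{-1/2}$, as with the smoothing parameter of [17]. The transform there is about $e^{-C/\beta}$ for a Gaussian likelihood and about $e^{-C/\sqrt\beta}$ for a logistic one. Polynomially many copies amplify the effect once it is an inverse power of $D$. This accounts for the two thresholds.

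## 7 Conclusion

For linear and logistic regression with bounded independent priors, we have found the order of the largest column norm at which correct means guarantee a correct linear response covariance. The logistic result assumes small leverages and uses the Hessian at the mean. Neither result restricts collinearity. We have not determined the threshold constants. Unbounded priors and the mixture models of [1] lie outside our theorems.

## References

[1] R. Giordano and T. Broderick. Covariance matrices and influence scores for mean field variational Bayes. arXiv:1502.07685.

[2] H. Kappen and F. Rodríguez. Efficient learning in Boltzmann machines using linear response theory. *Neural Computation*, 1998.

[3] M. Welling and Y. W. Teh. Linear response algorithms for approximate inference in graphical models. *Neural Computation*, 2004.

[4] R. Giordano, T. Broderick and M. Jordan. Covariances, robustness, and variational Bayes. *JMLR*, 2018.

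[5] S. Lee, N. Deb and S. Mukherjee. CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

[6] M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy. Preprint, 2023.

[7] M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[8] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[9] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap. *Probab. Theory Related Fields*, 2022.

[10] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

[11] H. Guo, D. Spielman and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

[12] D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

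[13] G. Parisi. On complex probabilities. *Phys. Lett. B*, 1983.

[14] J. Klauder. Stochastic quantization. *Acta Phys. Austriaca Suppl.*, 1983.

[15] G. Aarts, E. Seiler and I.-O. Stamatescu. Complex Langevin method: when can it be trusted? *Phys. Rev. D*, 2010.

[16] J. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *JASA*, 1993.

[17] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[18] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.

[19] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[20] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[21] N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. arXiv:2001.00303.

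# Supplementary Material

## A One-dimensional tilts

**Lemma A.1.** *Let $A$ be the cumulant generating function of a probability measure $\mu$ on $[-1,1]$.*

*(i) $A$ is holomorphic on $|\operatorname{Im}z|\le1$, with $|A'|\le C$ there. For real $x$, $0\le A''(x)\le1$ and $|A'''(x)|\le2A''(x)$. For $l\ge2$ and $|z-x|\le1/2$, $|A^{(l)}(z)|\le C_lA''(x)$. In particular, there is a universal $r\le1/4$ such that*

$$|A''(z)-A''(x)|\le A''(x)/2\qquad\text{for }|z-x|\le2r.\tag{4}$$

*(ii) If $\mu$ is not a point mass, its variance function $v$ is $2$-Lipschitz. If $q\propto e^{\eta\theta+\psi(\theta)}\mu$ with $\psi$ $\epsilon$-Lipschitz, then*

$$A'(\eta-\epsilon)\le\mathbb E_q\theta\le A'(\eta+\epsilon),\qquad\operatorname{Var}_q\theta\approx_{2\epsilon}A''(\eta)\approx_{2\epsilon}v(\mathbb E_q\theta).$$

*Proof.* The real bounds are bounds on central moments. If $\theta,\theta'$ are independent draws from the tilt of $\mu$ by $x$, then

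$$A''(x+is)=\frac{\mathbb E[(\theta-\theta')^2e^{is(\theta+\theta')}]}{2(\mathbb Ee^{is\theta})^2},\qquad\operatorname{Re}\mathbb Ee^{is\theta}\ge\cos s.$$

Hence $|A''(z)|\le CA''(x)$ for $|z-x|\le1$, and Cauchy's estimates give (i).

For (ii), $v'=A'''/A''$. The functions $\psi(\theta)\pm\epsilon\theta$ are monotone, which orders the means. The density of $q$ relative to the tilt by $\eta$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$, which compares the variances. Finally, $\log A''$ is $2$-Lipschitz. ∎

## B Bayes' rule for the complex dynamics

In Appendices B and C, $\delta$ denotes a bound of the form $D^Ce^{-c/\beta}$. Its constants change finitely many times and do not depend on the constant in the hypothesis on $\beta$. Taking that last constant small makes every such bound at most $e^{-c/\beta}$ and at most $\beta$.

### B.1 The process

Let $\mathcal K$ be the convex hull of the cumulant generating functions of probability measures on $[-1,1]$ and the functions $z\mapsto az$ with $|a|\le2$. Lemma A.1(i) holds throughout $\mathcal K$.

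Put $U=iG^{1/2}$. Then $U^T=U$, $U^*=-U$, $U^2=-G$, and the rows of $U$ have norm at most $\sqrt\beta$. For $K\in\mathcal K^D$, consider the diffusion on $\mathbb C^D$

$$dg=b(g)\,dt+\sqrt2\,dB,\qquad b(g)=-g+UM(z),\qquad z=Ug,$$

where $B$ is a real Brownian motion and $M_j(z)=K_j'(\tilde z_j)+z_j-\tilde z_j$. Our posterior corresponds to $K_j(z)=A_j(h_j+z)-A_j(h_j)$ with $h=X^Ty$. In that case $h+z$ solves (3) in law.

Write $\nabla$ for real derivatives, $\partial$ and $\bar\partial$ for Wirtinger derivatives, and $\langle a,a'\rangle=\operatorname{Re}a^*a'$. Let $\mathcal D=\nabla M$. In each coordinate,

$$\mathcal D_j-I=(K_j''(\tilde z_j)-1)\nabla\tilde z_j,$$

which has norm at most one by (4). Thus $\langle s,\mathcal Ds\rangle\ge0$ for all $s$, and

$$\langle a,\nabla b\,a\rangle=-|a|^2-\langle Ua,\mathcal DUa\rangle\le-|a|^2.\tag{5}$$

So solutions driven by the same noise approach each other at rate one, and there is a unique stationary law $\pi$. We write $\mathbb E$ or $\mathbb E_K$ for stationary expectations.

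The dynamics are invariant in law under $g\mapsto-\bar g$, which conjugates $z$. Hence $z^0:=\mathbb Ez=\mathbb E\tilde z$ is real. By (5), a Cameron–Martin shift of $B$ moves $g_t$ by at most the norm of the shift. Gaussian concentration therefore gives

$$\pi(|z_j-z_j^0|>t)\le4e^{-t^2/(4\beta)}.\tag{6}$$

The same argument and $\mathbb Eg=U\mathbb EM$ show that $g$ has Gaussian tails and $\|g\|_{L^p(\pi)}\le D^{C_p}$.

The drift is holomorphic on $\Omega=\{\max_j|\operatorname{Im}z_j|<r\}$. For the stationary process,

$$\mathbb P(g_s\notin\Omega\text{ for some }s\in[0,t])\le(1+t)\delta.\tag{7}$$

To see this, let $w=\sum_jw_0(\operatorname{Im}z_j)$, where $w_0\ge0$ is smooth, vanishes on $[-r/2,r/2]$, and equals one outside $(-r,r)$. If $L$ is the generator, Itô's formula and Doob's inequality give

$$\mathbb E\sup_{s\le t}w(g_s)\le\mathbb Ew+t\,\mathbb E|Lw|+C(t\,\mathbb E|\nabla w|^2)^{1/2}.$$

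Each expectation on the right is at most $\delta$, by (6) and Cauchy–Schwarz.

### B.2 Linear response

Call a smooth function *moderate* if it and all its derivatives grow at most exponentially and have $L^p(\pi)$ norms at most $D^C$, for every $p<\infty$. Call it *negligible* if, in addition, these norms are at most $\delta$. The constants may depend on $p$ and on the order of the derivative, but not on the model.

By Hölder's inequality, a moderate function times a negligible one is negligible. So is a moderate function that vanishes on $\Omega$. Write $u\equiv u'$ when $u-u'$ is negligible. A moderate $u$ is *almost holomorphic* if $\bar\partial u\equiv0$.

**Lemma B.1.** *Let $f$ and $\phi$ be almost holomorphic, and let $d\equiv\partial\phi$ be a bounded vector field. Let $a_t$ be the stationary solution of $\dot a=\nabla b(g_t)a+d(g_t)$. Then*

$$\mathbb E[\nabla f(g_0)a_0]=\operatorname{Cov}(f,\phi)+O(\delta).$$

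*Proof. Step 1: the flow preserves almost holomorphic functions.* Put

$$Q=-I+U\operatorname{diag}(K_j''(\tilde z_j))U.$$

This matrix is symmetric, equals $\partial b$ on $\Omega$, and satisfies $\langle a,Qa\rangle\le-|a|^2$. Let $\dot Y_t=Q(g_t)Y_t$ with $Y_0=I$. For an almost holomorphic vector field $F$, define

$$F_t(g)=\mathbb E[Y_t^TF(g_t)\mid g_0=g],\qquad f_t(g)=\mathbb E[f(g_t)\mid g_0=g].$$

All derivatives of $g_t$ in $g_0$ are bounded pathwise by $D^Ce^{-t}$, and so are $Y_t$ and its derivatives. For $\nabla g_t$ and $Y_t$ this is contraction. Each higher derivative solves a linear equation with the same contracting part. Its forcing terms contain at least two lower-order factors, so they are bounded inductively by $D^Ce^{-2t}$.

On the event that the path stays in $\Omega$ until time $t$, both $g_t$ and $Y_t$ are holomorphic in $g_0$ near the starting point. On this event, every term in a derivative of $\bar\partial(Y_t^TF(g_t))$ contains $\bar\partial F$, or one of its derivatives, evaluated at $g_t\sim\pi$. Off this event we use (7) and Hölder's inequality. The same reasoning applies to $f(g_t)$. Consequently, uniformly in $t$,

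$$e^{t/2}F_t\text{ and }e^{t/2}\partial f_t\text{ are almost holomorphic, and }e^{t/2}\bar\partial f_t\equiv0.\tag{8}$$

*Step 2: integration by parts.* Put $\operatorname{div}_bF=\sum_k(\partial_kF_k+b_kF_k)$. The generator is

$$L=\sum_k\big[(\partial_k+\bar\partial_k)^2+b_k\partial_k+\bar b_k\bar\partial_k\big].$$

On almost holomorphic functions it acts as $\sum_k(\partial_k^2+b_k\partial_k)$, up to negligible terms. Since $\partial b\equiv Q=Q^T$, the product rule gives

$$L\operatorname{div}_bF-\operatorname{div}_bLF\equiv\sum_{k,l}\big(Q_{kl}\partial_lF_k+F_k\partial_lQ_{kl}+b_lQ_{kl}F_k\big)=\operatorname{div}_b(QF).$$

This is a complex form of the commutation relation behind [18]. The backward equation is $\frac{d}{dt}F_t=LF_t+QF_t$, and $\mathbb ELu=0$ for moderate $u$. By (8), we obtain $|\frac d{dt}\mathbb E\operatorname{div}_bF_t|\le e^{-t/2}\delta$. Integrating over $t\ge0$ gives

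$$\mathbb E\operatorname{div}_bF=O(\delta).\tag{9}$$

*Step 3: the response.* Apply (9) to $F=e^{t/2}\phi\,\partial f_t$. This gives

$$-\mathbb E[\phi Lf_t]=\mathbb E[\partial\phi^T\partial f_t]+O(e^{-t/2}\delta)=\mathbb E[\nabla f_t\,d]+O(e^{-t/2}\delta).$$

Integrate over $t\ge0$. The left side becomes $\operatorname{Cov}(f,\phi)$. By Duhamel's formula for $a_0$ and the Markov property, the right side becomes $\mathbb E[\nabla f(g_0)a_0]+O(\delta)$. ∎

Now let $K^s$ trace a line segment in $\mathcal K^D$, and put $\phi=\sum_j\frac d{ds}K_j^s(\tilde z_j)$. The derivative of the drift in $s$ is bounded and equals $\partial\phi$ on $\Omega$. With the noise held fixed, the derivative of the stationary solution is the process $a_t$ of Lemma B.1. Therefore

$$\frac d{ds}\mathbb E_{K^s}f=\operatorname{Cov}_{K^s}(f,\phi)+O(\delta).\tag{10}$$

### B.3 Identifying the posterior

When each $K_j$ is the cumulant generating function of a measure $\nu_j$, either supported on $[-1,1]$ or a point mass in $[-2,2]$, put

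$$Z(K)=\int e^{-\theta^TG\theta/2}\prod_j\nu_j(d\theta_j).$$

Let $I$ be a set of at most two indices and let $a\in[-2,2]^I$. Obtain $K^a$ from $K$ by replacing $K_j(z)$ with $a_jz$ for $j\in I$. Put $\phi_a=\sum_{j\in I}(a_j\tilde z_j-K_j(\tilde z_j))$.

**Lemma B.2.** *For such $K$, $Z(K^a)/Z(K)=e^{O(\delta)}\,\mathbb E_Ke^{\phi_a}$.*

*Proof.* On $\mathcal K^D$ define the real function

$$\Psi(K)=\int_0^1\mathbb E_{tK}\Big[\sum_jK_j(\tilde z_j)\Big]dt.$$

Along a segment $K^s$, apply (10) first in $s$ and then in $t$. Since covariance is symmetric,

$$\frac d{ds}\Psi(K^s)=\int_0^1\frac d{dt}\big(t\,\mathbb E_{tK^s}\phi\big)dt+O(\delta)=\mathbb E_{K^s}\phi+O(\delta).\tag{11}$$

Take the segment from $K$ to $K^a$, so that $\phi=\phi_a$, and let $J(s)=\mathbb E_{K^s}e^{(1-s)\phi_a}$. At each $s$, divide the integrand by its value at the current mean $z^0$. The quotient is holomorphic on $\Omega$, and it and its derivatives are $O(e^{C|z_I-z_I^0|})$. By (6), it is almost holomorphic. Its expectation is real and equals $1+O(\beta)$, because the linear Taylor term has mean zero.

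Hence (10) gives $(\log J)'=-\mathbb E_{K^s}\phi_a+O(\delta)$. Since $J(1)=1$, (11) implies

$$\mathbb E_Ke^{\phi_a}=e^{\Psi(K^a)-\Psi(K)+O(\delta)}.\tag{12}$$

For $I=\{j\}$ we have $\int e^{\phi_a}\nu_j(da)=1$ pointwise. Therefore

$$e^{\Psi(K)}=e^{O(\delta)}\int e^{\Psi(K^a)}\nu_j(da).$$

All weights in this recursion are positive. Applying it to each coordinate in turn multiplies the error in the exponent by only $D$.

At the end, $K_j(z)=\theta_jz$ for every $j$. For this $K$, stationarity gives $\mathbb E_{tK}\tilde z=-G\,\mathbb E_{tK}M=-tG\theta$, so $\Psi=-\theta^TG\theta/2$. It follows that $\Psi(K)=\log Z(K)+O(\delta)$ whenever $Z(K)$ is defined. Substituting in (12) proves the lemma. ∎

*Proof of Proposition 4.1.* The ratio $Z(K^a)/Z(K)$ is the posterior density of $\theta_I$ relative to $\prod_{j\in I}\nu_j$. Integrate $a_j$, $a_j^2$ and $a_ja_k$ against it and use Lemma B.2. Up to $O(\delta)$, the results are

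$$\mathbb EK_j',\qquad\mathbb E[K_j''+(K_j')^2],\qquad\mathbb E[K_j'K_k'],$$

with each function evaluated at $\tilde z$. Finally, $M\equiv K'(\tilde z)$. ∎

**Lemma B.3.** *For $|I|\le2$, the marginal of $\theta_I$ is proportional to $\exp(a^Tz_I^0+\psi_I(a))\prod_{j\in I}\nu_j(da_j)$, where $\psi_I$ is smooth and $C\beta$-Lipschitz on $[-1,1]^I$.*

*Proof.* Put $\psi_I(a)=\log(Z(K^a)/Z(K))-\phi_a(z^0)$. Lemma B.2 and the Taylor estimate in its proof give $|\psi_I|\le C\beta$ on $[-2,2]^I$. The function $\psi_I(a)+a^TG_{II}a/2$ is convex, since it is a log Laplace transform plus an affine function. A convex function bounded by $C\beta$ on $[-2,2]^I$ is $C\beta$-Lipschitz on $[-1,1]^I$. The entries of $G_{II}$ are at most $\beta$ in absolute value, so the claim follows. ∎

## C Linear regression details

*Proof of Theorem 3.1.* Stationarity and Proposition 4.1 give $z^0=-Gm+O(\delta)$, so $h+z^0=\eta(m)+O(\delta)$. Part (b) follows from Lemma B.3.

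For (a), let $v_j=K_j''(z_j^0)$ and $V=\operatorname{diag}(v_j)$. Lemmas A.1 and B.3 give $V\approx_{C\beta}V(m)$ and $V\approx_{C\beta}\operatorname{diag}\Sigma$. Put $S=(V^{-1}+G)^{-1}$ and $|s|_V^2=\sum_jv_j|s_j|^2$.

*Step 1: an identity for the error.* Fix a real unit vector $e$. Let $a_t$ be the stationary solution of

$$\dot a=-a+U\mathcal Du,\qquad u=e+Ua.$$

Apply Lemma B.1 with $f=M_j$, $\phi=e^TM$ and $d=U\mathcal De$. Together with Proposition 4.1, it gives $\Sigma e=\mathbb E[\mathcal Du]+O(\delta)$. Stationarity gives $\mathbb Eu=e-G\,\mathbb E[\mathcal Du]$.

Put $\zeta=V^{-1}Se$, so that $e=\zeta+GV\zeta$, and put $\Delta=\mathcal D-V$. Then

$$e^T\mathbb E[\mathcal Du]=\zeta^T\mathbb E[\mathcal Du]+\zeta^TV(e-\mathbb Eu)=e^TSe+\zeta^T\mathbb E[\Delta u].\tag{13}$$

*Step 2: an energy estimate.* Let $\alpha=a-UV\zeta$ and $s=U\alpha$, so that $u=\zeta+s$. Then $\dot\alpha=-\alpha+U\mathcal Ds+U\Delta\zeta$. Since $\mathbb E|\alpha|^2$ is constant in time,

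$$\mathbb E\langle s,\mathcal Ds\rangle\le-\mathbb E\langle s,\Delta\zeta\rangle.\tag{14}$$

All these vectors are bounded by $D^C$. At a cost of $\delta$, we may therefore restrict expectations to the event $\max_j|z_j-z_j^0|<r$. Write $\mathbb E'$ for the restricted expectation.

On this event, $\Delta_j$ is multiplication by $K_j''(z_j)-K_j''(z_j^0)$. Lemma A.1(i), Taylor's theorem and (6) give

$$\langle s,\mathcal Ds\rangle\ge\tfrac12|s|_V^2,\qquad\mathbb E'|\Delta_j|^2\le C\beta v_j^2,\qquad|\mathbb E'\Delta_j|\le C\beta v_j+\delta.$$

Because $\zeta$ is deterministic, $\mathbb E'|V^{-1/2}\Delta\zeta|^2\le C\beta|\zeta|_V^2$. Cauchy–Schwarz in (14) now yields $\mathbb E'|s|_V^2\le C\beta|\zeta|_V^2+\delta$.

Substitute $u=\zeta+s$ in (13). Use the bound on $\mathbb E'\Delta_j$ for the first term and Cauchy–Schwarz for the second. For a fixed bound $\delta_1$ of type $\delta$ and all real $e$, we obtain

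$$|e^T(\Sigma-S)e|\le C\beta\,e^TSV^{-1}Se+\delta_1|e|^2.\tag{15}$$

*Step 3: very small variances.* Put

$$R=V^{-1/2}\Sigma V^{-1/2},\qquad\hat R=(I+V^{1/2}GV^{1/2})^{-1},\qquad T=\{j:v_j\le\sqrt{\delta_1}\}.$$

For $w$ vanishing on $T$, (15) gives

$$|w^T(R-\hat R)w|\le C\beta|\hat Rw|^2+\delta|w|^2.\tag{16}$$

For $k\ne j$, Lemma B.3 shows that the derivative of $\mathbb E_p[\theta_k\mid\theta_j]$ in $\theta_j$ is a conditional covariance between $\theta_k$ and a function bounded by $C\beta$. It is therefore at most $C\sqrt{v_k}$ in absolute value. Hence $|\Sigma_{jk}|\le Cv_j\sqrt{v_k}$, that is, $|R_{jk}|\le C\sqrt{v_j}$. Also, $0\preceq I-\hat R\preceq V^{1/2}GV^{1/2}$ gives $|(I-\hat R)_{jk}|\le\sqrt{v_jv_k}$ for all $j,k$.

Up to errors of operator norm $\delta$, both $R$ and $\hat R$ are thus block diagonal for the partition $(T,T^c)$, with $T$ blocks $I+O(\beta)$ and $I$ respectively. So (16) holds for all $w$. Since $|w|\le(1+D)|\hat Rw|$, its last term can be absorbed in the first.

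It follows that $E=\hat R^{-1}(R-\hat R)\hat R^{-1}$ has norm at most $C\beta$. Since $\|\hat R\|\le1$, so does

$$R^{-1}-\hat R^{-1}=-(I+E\hat R)^{-1}E.$$

The left side is $V^{1/2}(\Sigma^{-1}-G)V^{1/2}-I$. This proves (a). ∎

*Proof of Corollary 3.2.* Lemma A.1(ii), applied to (2), gives $V_*\approx_{C\beta}V(m^*)$. Since $\operatorname{diag}G\preceq\beta V_*^{-1}$, we get $\hat\Sigma_{\rm VB}\approx_{C\beta}\hat\Sigma(m^*)$. This proves the first claim.

For the second, let $\xi_j=(A_j')^{-1}(m_j)$, $\xi_j^*=(A_j')^{-1}(m_j^*)$ and $w=m-m^*$. By Theorem 3.1(b), (2) and Lemma A.1(ii), we have $\xi-\xi^*=-Gw+O(\beta)$ entrywise. Since $A_j''\le1$, we have $w^T(\xi-\xi^*)\ge|w|^2$. Therefore

$$|w|^2+|Xw|^2\le C\beta\sqrt D\,|w|.$$

Thus $|Xw|\le C\beta\sqrt D$, and $\|\xi-\xi^*\|_\infty\le C(\beta+\beta^{3/2}\sqrt D)$. The claim follows because $\log A_j''$ is $2$-Lipschitz. ∎

## D Generalized linear model details

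Constants here may depend on $\kappa$. We use three standard facts.

- If $y$ has density proportional to $e^{-F}$ with $\nabla^2F\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2F)^{-1}\nabla f]$. This is the Brascamp–Lieb inequality [19].
- The coordinates of such a $y$ are log-concave [19], and so have exponential tails on the scale of their standard deviations.
- By Taylor's theorem, if $\mathbb Ee^{|\xi-\mathbb E\xi|/s}\le C$ with $s\le c$, and $|f''(\mathbb E\xi+t)|\le f_0e^{C|t|}$, then

$$|\mathbb Ef(\xi)-f(\mathbb E\xi)|\le Cf_0s^2.\tag{17}$$

### D.1 Latent Gaussian responses

**Lemma D.1.** *Let $\ell$ be $\kappa$-regular and $\sigma\le c$. There is a smooth $\rho>0$ such that, uniformly on $\mathbb R$,*

$$|(\log\rho)'|\le C,\qquad-(\log\rho)''\approx_{C\sigma^2}\ell'',\qquad\rho*\mathcal N(0,\sigma^2)=e^{-\ell}\big(1+O(e^{-c/\sigma^2})\big).$$

*Proof.* Let $\tau$ be $\mathcal N(0,\sigma^2)$ conditioned on $|\tau|\le1/2$. Set $\rho(u)=\mathbb Ee^{-\ell(u+i\tau)}$, which is real by symmetry. Put $\omega=e^{\ell(u)-\ell(u+i\tau)}$ and $d=\ell'(u+i\tau)-\ell'(u)$. Then

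$$-(\log\rho)''=\frac{\mathbb E[\omega\,\ell''(u+i\tau)]}{\mathbb E\omega}-\frac{\mathbb E[\omega d^2]}{\mathbb E\omega}+\Big(\frac{\mathbb E[\omega d]}{\mathbb E\omega}\Big)^2.$$

Expand in $\tau$ and use $\mathbb E\tau=0$. By regularity, $\mathbb E\omega=1+O(\sigma^2)$, and the first numerator is $\ell''(u)(1+O(\sigma^2))$. Also $|d|\le C|\tau|\ell''(u)$ and $\ell''\le C$. This proves positivity and the second claim. The first follows from $|\ell'|\le\kappa$.

The convolution equals $\mathbb Ee^{-\ell(u+s+i\tau)}$, with $s\sim\mathcal N(0,\sigma^2)$ independent of $\tau$. On the disc $|s+i\tau|\le1/2$ the law is rotation invariant. By the mean value property, the disc contributes its probability times $e^{-\ell(u)}$. Its complement has probability $O(e^{-c/\sigma^2})$, and the integrand there is at most $Ce^{-\ell(u)+\kappa|s|}$ in modulus. ∎

**Lemma D.2.** *Suppose $\beta'=\beta/\sigma^2\le c/\log D$. Let each $\rho_n>0$ be smooth, with $r_n=-(\log\rho_n)''$ positive and bounded and $1/r_n$ of at most exponential growth. Consider*

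$$p^\circ(d\theta,dy)\propto e^{-|y-X\theta|^2/(2\sigma^2)}\prod_n\rho_n(y_n)\,dy_n\prod_j\mu_j(d\theta_j).$$

*Let $m^\circ$ and $\Sigma^\circ$ be the mean and covariance of $\theta$. Put $V^\circ=V(m^\circ)$ and $R=\operatorname{diag}(r_n(y_n))$. Then $y$ is log-concave, $\operatorname{diag}\Sigma^\circ\succeq e^{-C\beta'}V^\circ$, and*

$$e^{-C\beta'}(V^\circ)^{-1}+X^T(\sigma^2I+\mathbb ER^{-1})^{-1}X\preceq(\Sigma^\circ)^{-1}\preceq e^{C\beta'}(V^\circ)^{-1}+X^T(\mathbb ER)X.\tag{18}$$

*Moreover, for all $e,a\in\mathbb R^N$,*

$$\operatorname{Var}(e^Ty)\le(e-a)^T(\sigma^2I+2XV^\circ X^T)(e-a)+a^T(\mathbb ER^{-1})a.\tag{19}$$

*Proof.* Given $y$, the model is linear regression with design $X/\sigma$. Write $m_y$ and $\Sigma_y$ for its moments, and $\eta=\sigma^{-2}X^T(y-Xm_y)$. By Theorem 3.1 and Lemma A.1,

$$P:=\Sigma_y^{-1}-\sigma^{-2}X^TX\approx_{C\beta'}\operatorname{diag}(A_j''(\eta_j))^{-1}.$$

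The marginal density of $y$ is proportional to $e^{-F}$, where

$$\nabla^2F=\Gamma+R,\qquad\Gamma=\sigma^{-2}I-\sigma^{-4}X\Sigma_yX^T=(\sigma^2I+XP^{-1}X^T)^{-1}.$$

So $y$ is log-concave.

*Fluctuations of $\eta$.* We have $\nabla\eta_j=\Gamma X_j$, so $\nabla\eta_j^T(\nabla^2F)^{-1}\nabla\eta_j\le X_j^T\Gamma X_j\le\beta'$. Let $\Lambda(t)=\mathbb Ee^{t(\eta_j-\mathbb E\eta_j)}$. Following [20], Brascamp–Lieb gives $\Lambda(t)\le\Lambda(t/2)^2/(1-t^2\beta'/4)$. Iterating yields $\Lambda(t)\le e^{t^2\beta'}$ for $t^2\beta'\le1$.

Apply (17) to $(A_j'')^{\pm1}$ and to $A_j'(\cdot\pm C\beta')$. The latter two functions bracket $(m_y)_j$. With $\eta^0=\mathbb E\eta$, we get

$$\mathbb EA_j''(\eta_j)^{\pm1}\approx_{C\beta'}A_j''(\eta_j^0)^{\pm1},\qquad m_j^\circ=A_j'(\eta_j^0)+O(\beta')A_j''(\eta_j^0).$$

Since $v_j$ is $2$-Lipschitz, it follows that

$$\mathbb EP^{-1}\approx_{C\beta'}V^\circ,\qquad\mathbb EP\approx_{C\beta'}(V^\circ)^{-1}.\tag{20}$$

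The diagonal bound follows in the same way from $\Sigma^\circ_{jj}\ge\mathbb E(\Sigma_y)_{jj}$ and Theorem 3.1(b).

*Upper bounds on variances.* We have $\Sigma^\circ=\mathbb E\Sigma_y+\operatorname{Cov}(m_y)$ and $\partial m_y/\partial y^T=\sigma^{-2}\Sigma_yX^T$. Define

$$\mathcal Q=\begin{pmatrix}\Sigma_y^{-1}&-\sigma^{-2}X^T\\-\sigma^{-2}X&\sigma^{-2}I+R\end{pmatrix}.$$

Brascamp–Lieb bounds $\Sigma^\circ$ by the expectation of

$$\Sigma_y+\sigma^{-4}\Sigma_yX^T(\nabla^2F)^{-1}X\Sigma_y=\big(P+X^T(\sigma^2I+R^{-1})^{-1}X\big)^{-1}.$$

The two sides are the two Schur complement formulas for the upper left block of $\mathcal Q^{-1}$. The quadratic form of this matrix at $e$ is

$$\min_a\big\{(e-X^Ta)^TP^{-1}(e-X^Ta)+a^T(\sigma^2I+R^{-1})a\big\}.$$

An expected minimum is at most the minimum of the expectations. With (20), this gives the left inequality in (18). Similarly, (19) follows from Brascamp–Lieb and

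$$e^T(\Gamma+R)^{-1}e=\min_a\{(e-a)^T\Gamma^{-1}(e-a)+a^TR^{-1}a\}.$$

*Lower bound on variances.* Expand $\operatorname{Var}(f-b^T\nabla F)\ge0$ and integrate by parts. This gives $\operatorname{Var}f\ge2b^T\mathbb E\nabla f-b^T(\mathbb E\nabla^2F)b$. Take $f=e^Tm_y$ and put $e'=e+\sigma^{-2}X^Tb$. For all $a\in\mathbb R^D$,

$$e^T\Sigma^\circ e\ge\mathbb E\big[e'^T\Sigma_ye'-b^T(\sigma^{-2}I+R)b\big]\ge2a^Te-\binom ab^T(\mathbb E\mathcal Q)\binom ab.$$

Choosing $b=Xa$ makes the last quadratic form $a^T(\mathbb EP+X^T\mathbb ER\,X)a$. Optimizing over $a$ and using (20) gives the right inequality in (18). ∎

### D.2 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Take $\sigma^2=\beta'=\sqrt\beta$, and define $p^\circ$ using the functions $\rho_n$ of Lemma D.1. Write $V=V(m)$ and $W=W(m)$.

*Step 1: comparison with $p^\circ$.* The log density ratio between $p$ and the $\theta$-marginal of $p^\circ$ is bounded by $\delta_0=CNe^{-c/\sqrt\beta}$. By the hypothesis on $\beta$, we may assume $(D+N)\delta_0\le\beta$. Hence $\Sigma\approx_\beta\Sigma^\circ$ and $|x_n^T(m-m^\circ)|\le C\beta$.

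Let $\lambda(a)$ be the log ratio of the two marginal densities of $\theta_j$, defined by their integral formulas for all $a\in[-1,1]$. Both sets of log likelihoods have bounded first and second derivatives, so $|\lambda''|\le CN$. Together with $|\lambda|\le\delta_0$, this gives $|\lambda'|\le C\sqrt{N\delta_0}\le C\sqrt\beta$. Therefore

$$|m_j-m_j^\circ|=|\operatorname{Cov}_{p^\circ}(\theta_j,e^{\lambda(\theta_j)})|\le C\sqrt\beta\,\Sigma^\circ_{jj}.$$

By (18), $\Sigma^\circ\preceq e^{C\sqrt\beta}V^\circ$. Since $v_j$ is $2$-Lipschitz, we get $V\approx_{C\sqrt\beta}V^\circ$. Part (a) now follows from Lemma D.2.

*Step 2: the latent responses concentrate.* Integration by parts gives $\mathbb E[y_n-x_n^T\theta]=\sigma^2\mathbb E(\log\rho_n)'(y_n)$. Thus $\mathbb Ey_n=x_n^Tm+O(\sigma^2)$.

For $t\in[0,1]$, replace $-\log\rho_n(y_n)$ by $-t\log\rho_n(y_n)+(1-t)W_{nn}y_n^2/2$. Then tilt linearly in $(\theta,y)$ so that the mean of $(\theta,y)$ is the same as under $p^\circ$.

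Such a tilt exists because the Laplace transform is finite everywhere and the target mean is interior to the convex hull of the support. It is continuous in $t$ by the implicit function theorem. Tilting does not change $v_j$, so Lemma D.2 applies for every $t$, with the same $V^\circ$ and with $R_t=tR+(1-t)W$.

Let $s(t)=\max_n\operatorname{Var}_t(y_n)$, a continuous function of $t$. We establish two implications.

First, there is a constant $c_1>0$ such that $s(t)\le c_1$ implies $\mathbb E_tR_t^{-1}\preceq2W^{-1}$. Indeed, $y_n$ is log-concave, and $|\ell_n'''|+|\ell_n''''|\le C\ell_n''$ by Cauchy's estimates. So (17) applies to $1/\ell_n''$, and $R_t^{-1}\preceq tR^{-1}+(1-t)W^{-1}$.

Second, $\mathbb E_tR_t^{-1}\preceq2W^{-1}$ implies $s(t)\le4\gamma+C\sigma^2$. Indeed, for the coordinate vector $e_n$, the Woodbury identity gives

$$\min_a\{(e_n-a)^TXVX^T(e_n-a)+a^TW^{-1}a\}=x_n^T\hat\Sigma(m)x_n\le\gamma.$$

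The minimizer has $|a|^2\le C\gamma$, because $W\preceq CI$. Insert it in (19) and use $V^\circ\preceq2V$.

Choose the constants in the theorem so that $4\gamma+C\sigma^2\le c_1/2$. Since $R_0=W$, we have $s(0)\le c_1/2$. The two implications and continuity then give $s(1)\le4\gamma+C\sigma^2$.

*Step 3: conclusion.* At $t=1$, (17) and Lemma D.1 give $\mathbb ER^{\pm1}\approx_{C(\gamma+\sigma^2)}W^{\pm1}$. Also $\sigma^2I\preceq C\sigma^2W^{-1}$. Substituting these bounds in (18) proves (b). ∎

*Proof of Corollary 3.4.* We use Theorem 1.3 of [21] in the following form. Suppose a law on $D$ binary variables, and each of its conditionals with at least two free variables, has a correlation matrix with largest eigenvalue at most $1+\epsilon$. Then the Gibbs sampler has spectral gap at least $D^{-1}\prod_{k=1}^{D-1}(1-\epsilon/k)$.

Conditioning deletes columns and translates the losses, so it preserves our hypotheses. Theorem 3.3(a) gives $\epsilon=C\sqrt\beta$. The product is at least $e^{-2\epsilon(1+\log D)}$, which exceeds $1/2$ when $c$ is small. ∎

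## E Counterexample details

*Proof of Theorem 6.1.* Let $B$ be a large odd integer. Take one block of $B$ coefficients with average $t$, and $B^2$ further blocks of $B$ coefficients with sums $s_1,\dots,s_{B^2}$. Thus $D=B+B^3$. For each $a$, we observe the linear predictor $u=\epsilon(s_a-t)$.

- In case (a), make one observation with response zero, and set $\epsilon^2=\pi^2/\log B$. The likelihood is $\lambda(u)=e^{-u^2/2}$. Every column has squared norm $\epsilon^2$.
- In case (b), fix an integer $k\ge2/\gamma_0$, make $k$ observations with each label, and set $\epsilon=2\pi^2/\log B$. The likelihood is proportional to $\lambda(u)=\operatorname{sech}^{2k}(u/2)$. Every column has squared norm $2k\epsilon^2$.

These values of $\beta$ have the required orders, and $N\le D$ for large $B$. Constants below may depend on $k$.

*Means and leverages.* By symmetry, $m=0$. The plug-in mean field equation is the stationarity condition of an even, strictly convex function, so its unique solution is zero. In case (a), the negative MFVB objective is also even, with Hessian at least $(1-\beta)I$ in the means. We have $\hat\Sigma(0)\preceq I$. In case (b), $\hat\Sigma(0)^{-1}\succeq(k/2)x_nx_n^T$, so $\gamma\le2/k\le\gamma_0$.

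*The lattice effect.* In both cases the Fourier transform $\hat\lambda$ is positive, and $\hat\lambda(\pi/\epsilon)\ge cB^{-1/2}$. For (b), note that $\operatorname{sech}^2(u/2)$ has transform $4\pi\xi/\sinh(\pi\xi)\ge4e^{-\pi|\xi|}$. Its $k$-fold convolution is therefore at least $ce^{-\pi|\xi|}$. Poisson summation gives

$$\Theta(t):=\sum_{s\text{ odd}}\lambda(\epsilon(s-t))=\frac1{2\epsilon}\sum_{l\in\mathbb Z}\hat\lambda(\pi l/\epsilon)\cos(\pi l(1-t)).$$

Every term of $\Theta(1)-\Theta(t)$ is nonnegative. Keeping $l=\pm1$ gives

$$\Theta(1)-\Theta(t)\ge cB^{-1/2}/\epsilon\qquad\text{for }|t|\le1/2.$$

Also $\Theta(1)\le C/\epsilon$.

Let $P(s)$ be the prior probability that a block has sum $s$. The ratios of successive binomial coefficients give $1-s^2/B\le P(s)/P(1)\le1$ for odd $s$. Put $f(t)=\sum_sP(s)\lambda(\epsilon(s-t))/P(1)$. Then

$$f(t)\le\Theta(t),\qquad f(1)\ge\Theta(1)-\frac C{B\epsilon^3}.$$

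For large $B$, it follows that $f(t)/f(1)\le1-cB^{-1/2}$ whenever $|t|\le1/2$.

*The posterior of $t$.* The marginal likelihood of $t$ is proportional to $f(t)^{B^2}$, and $t=1$ has prior probability $2^{-B}$. Hence

$$p(|t|\le1/2)\le2^B\exp(-cB^{3/2})\le e^{-B}.$$

Write $t=e^T\theta$. Then $e^T\Sigma e\ge1/5$, whereas $e^T\hat\Sigma(0)e\le|e|^2=1/B$. The ratio is at least $B/5\ge D^{1/3}/10$.

Finally, the indicator of $\{t>0\}$ has variance $1/4$. A Gibbs step can change it only when $|t|=1/B$, so its Dirichlet form is at most $e^{-B}$. The spectral gap is therefore at most $4e^{-B}\le4\exp(-D^{1/3}/2)$. ∎
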